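\documentclass[journal, onecolumn, 11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate,cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\capy}{{\rm Cap}}
\newcommand{\rateT}{\widetilde{T}}
\newcommand{\rgv}{R_{\rm GV}}
\newcommand{\rhogv}{\rho_{\rm GV}}
\newcommand{\floor}[1]{\lfloor #1\rfloor}

\title{A Short Derivation of the Gilbert-Varshamov Curve\\ for Primitive Constrained Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In 2024, Goyal and Kiah parametrized the Gilbert-Varshamov (GV) curve of a binary constrained system with a deterministic and primitive presentation. Their proof rests on an entropy maximization formula from earlier work and on strong duality. We prove their theorem directly from the definitions. We select the largest term of the distance enumerator and locate it by setting one derivative to zero. Only calculus and textbook facts about nonnegative matrices are used, and the dual formula becomes a corollary. We also give a short proof that their first-order power iteration converges, for primitive matrices, to the dominant eigenvalue and the absolute value of its derivative.
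\end{abstract}

\section{Introduction}

Many storage and communication systems accept only words that avoid certain patterns, and these words form a {\em constrained system} $\cS$ (see \cite{MRS}). To correct errors as well, one looks for a large set of words in $\cS$ that are far apart in the Hamming metric. The basic existence result for such codes is the {\em Gilbert-Varshamov (GV) bound}.

Balls of equal radius in $\cS$ may have different sizes. Kolesnik and Krachkovsky \cite{KK} showed that the GV argument works with the average size, at the cost of a factor of four, which Gu and Fuja \cite{GF} later removed. The growth rate of this average is the value of an entropy maximization problem on a product graph \cite{KK,MR}. Starting from the dual of that problem, Goyal and Kiah \cite[Theorem~2]{GK} expressed the whole GV curve through the dominant eigenvalue $\Lambda(y)$ of one matrix and its derivative $\Lambda'(y)$. Their deduction is brief, because the work of relating the eigenvalue to ball sizes is done by the entropy formula and the duality theorem that they quote.

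Other routes are available, since a pair of words at a given distance corresponds to a path of a given cost in the product graph. Justesen and H{\o}holdt \cite{JH} gave a parametric formula for the maximum entropy of a Markov chain under a cost constraint. Lenz {\em et al.} \cite{LMRS} counted paths of bounded cost by multivariate analytic combinatorics, a method that Goyal {\em et al.} \cite{GDKK} applied to GV bounds in the $L_1$ metric. One may also invoke the G\"artner-Ellis theorem \cite[Section~2.3]{DZ}. The usual proof of its lower bound changes the measure, shows by tail estimates that the new measure concentrates, and then changes the measure back.

In this paper, we prove the theorem of Goyal and Kiah, under their assumption of a deterministic and primitive presentation, with none of these tools. The idea is as follows. Let $W_n(y)$ be the polynomial that enumerates pairs of words of length $n$ by distance. It grows like $\Lambda(y)^n$ and has only $n+1$ terms, so its largest term also grows like $\Lambda(y)^n$. Suppose that this term has degree about $\alpha n$. At any other point $z>0$, the same term is at most $W_n(z)$. Hence $z^{-\alpha}\Lambda(z)$ is smallest at $z=y$, which forces $\alpha=y\Lambda'(y)/\Lambda(y)$. We then know both the degree and the size of the term, and these give a point of the GV curve.

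The ingredients are classical. Replacing a sum by its largest term is the maximum-term method of statistical mechanics, and the principle that a differentiable growth rate determines the dominant terms underlies the G\"artner-Ellis theorem (see \cite{Touchette}). For sums of independent, identically distributed variables, Cerf and Petit \cite{CP} gave a short proof of Cram\'er's theorem that also avoids a change of measure. Our contribution is the resulting proof for the GV curve, and we claim no novelty for the formula.

The next section fixes the notation and lists the facts that we quote.

\section{Preliminaries}

Let $\cG$ be a directed graph with states $v_1,\ldots,v_M$ whose edges carry labels from $\Sigma=\{0,1\}$. Parallel edges are allowed, and longer labels are treated in Section~\ref{sec:ss}. As in \cite{GK}, we assume throughout that $\cG$ is {\em deterministic} (edges leaving the same state have different labels) and {\em primitive} (for some $m\ge1$, there is a path of length $m$ from every state to every state). Let $\cS_n$ be the set of words of length $n$ that label a path. The constrained system $\cS$ is the union of these sets, and its {\em capacity} is $\capy(\cS)\triangleq\limsup_{n\to\infty}\frac1n\log|\cS_n|$. Logarithms are to base two, and $d_H$ is the Hamming distance.

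We write $\Lambda(X)$ for the spectral radius of a nonnegative square matrix $X$, and we quote two standard facts \cite[Chapters~5 and~8]{HJ}.
\begin{enumerate}[(F1)]
\item The $n$th root of the sum of the entries of $X^n$ tends to $\Lambda(X)$ (Gelfand's formula). Also, $\Lambda(X)$ is continuous in the entries of $X$.
\item If $X$ is primitive, that is, if some power of $X$ is entrywise positive, then $\Lambda(X)$ is a positive simple root of the characteristic polynomial, and all other roots have smaller modulus (Perron-Frobenius).
\end{enumerate}

\subsection{Review of the GV Curve}

Let $N(n,k)$ be the number of ordered pairs of words in $\cS_n$ at distance $k$. The {\em total ball size} and the {\em distance enumerator} are
\[
T(n,d)\triangleq\sum_{k<d}N(n,k)\qquad\text{and}\qquad W_n(y)\triangleq\sum_{k=0}^nN(n,k)y^k .
\]
By \cite{GF}, $\cS_n$ contains a code with distance at least $d$ and at least $|\cS_n|^2/T(n,d)$ words. This motivates the definitions
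\[
\rateT(\beta)\triangleq\limsup_{n\to\infty}\frac1n\log T(n,\floor{\beta n}),\qquad
\rgv(\beta)\triangleq2\capy(\cS)-\rateT(\beta),
\]
for a relative distance $0<\beta\le1$. At $\beta=0$, we follow \cite{GK} and take $\rateT(0)=\capy(\cS)$. The {\em GV curve} is the set $\mathcal{GV}(\cS)\triangleq\{(\beta,\rgv(\beta)):0\le\beta\le1\}$.

The {\em reduced distance matrix} $B(y)$ of \cite{MR,GK} is indexed by unordered pairs of states, where the two states may coincide. To obtain its entry in row $\{v_i,v_j\}$ and column $\{v_k,v_\ell\}$, take all pairs of edges, the first leaving $v_i$ and the second leaving $v_j$, whose terminal states form the pair $\{v_k,v_\ell\}$. The entry is the sum of $y^{d_H(\sigma,\sigma')}$ over these pairs, where $\sigma$ and $\sigma'$ are the two labels and $0^0=1$. Since $d_H$ is symmetric, the order of $v_i$ and $v_j$ does not matter. We abbreviate $\Lambda(B(y))$ to $\Lambda(y)$.

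\subsection{Our Contributions}

\begin{enumerate}[(A)]
\item In Section~\ref{sec:gv}, we prove \cite[Theorem~2]{GK} from (F1) and (F2). The dual formula and the monotonicity of the parametrization, on which the original proof relies, are deduced afterwards.
\item In Section~\ref{sec:ss}, we observe that the same proof covers longer labels, and in particular single-state presentations.
\item In Appendix~\ref{app:power}, we give a short convergence proof, for primitive matrices, of the iteration that \cite{GK} uses to compute $\Lambda(y)$ and $\Lambda'(y)$. The main proof does not depend on it.
\end{enumerate}
We do not consider the improved bound of Marcus and Roth, which is also studied in \cite{GK}.

\section{Deriving the Gilbert-Varshamov Curve}\label{sec:gv}

For $y>0$, define
\[
\delta(y)\triangleq\frac{y\Lambda'(y)}{\Lambda(y)},\qquad
\tau(y)\triangleq\log\Lambda(y)-\delta(y)\log y,\qquad
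\delta_{\max}\triangleq\delta(1).
\]
The derivative exists by Lemma~\ref{lem:growth}. At $y=0$, we read these formulas as $\delta(0)=0$ and $\tau(0)=\log\Lambda(0)$. We shall see that these are also the limiting values.

\begin{theorem}[Goyal and Kiah]\label{thm:curve}
Let $\cS$ be presented by a deterministic and primitive graph, and put $\rhogv(y)\triangleq2\capy(\cS)-\tau(y)$. Then
\begin{equation}\label{eq:curve}
\mathcal{GV}(\cS)=\big\{(\delta(y),\rhogv(y)):0\le y\le1\big\}\cup\big\{(\beta,0):\delta_{\max}\le\beta\le1\big\}.
\end{equation}
\end{theorem}

The unconstrained case shows how the parameter $y$ should be interpreted.

\begin{example}\label{exa:full}
If $\cG$ has one state and two loops, then $\Lambda(y)=2+2y$ and $W_n(y)=2^n\sum_k\binom nky^k$. The largest term occurs near $k=ny/(1+y)=n\delta(y)$. Theorem~\ref{thm:curve} gives $\delta_{\max}=1/2$ and the familiar value $\rhogv(y)=1-\mathbb{H}(\delta(y))$, where $\mathbb{H}$ is the binary entropy function.
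\end{example}

The proof uses two lemmas. The first is the usual transfer-matrix estimate, and it is the only step that involves the graph.

\begin{lemma}\label{lem:growth}
For every $y\ge0$, we have $W_n(y)^{1/n}\to\Lambda(y)$. The function $\Lambda$ is continuous on $[0,\infty)$ and analytic on $(0,\infty)$.
\end{lemma}

\begin{proof}
By induction on $n$, the entries of $B(y)^n$ are given by the rule that defines $B(y)$, with paths of length $n$ in place of edges. Let $\cS_n^i$ be the set of words in $\cS_n$ that can be read from $v_i$. Since $\cG$ is deterministic, each of them labels exactly one path from $v_i$. So the sum of the entries of $B(y)^n$ is
\[
\sum_{i\le j}\ \sum_{x\in\cS_n^i,\ x'\in\cS_n^j}y^{d_H(x,x')} .
\]
This is at most $M^2W_n(y)$. It is at least $W_n(y)/2$, because for any $x,x'\in\cS_n$, one of $(x,x')$ and $(x',x)$ occurs in it. Now (F1) gives the limit and the continuity.

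If $y>0$, the same rule shows that $B(y)$ is primitive, because $\cG$ is. Analyticity then follows from (F2) and the implicit function theorem.
\end{proof}

Since $W_n$ is nondecreasing with $W_n(0)=|\cS_n|\ge1$ and $W_n(1)=|\cS_n|^2$, it follows that $\Lambda$ is nondecreasing and
\begin{equation}\label{eq:ends}
\log\Lambda(0)=\capy(\cS)\ge0,\qquad\log\Lambda(1)=2\capy(\cS).
\end{equation}

The second lemma takes the place of the entropy formula and of duality.

\begin{lemma}\label{lem:term}
Let $y>0$. Then $0\le\delta(y)\le1$, and
\begin{align}
\tau(y)&=\min_{z>0}\,\{\log\Lambda(z)-\delta(y)\log z\},\label{eq:min}\\
\tau(y)&\le\rateT(\beta)\quad\text{whenever }\delta(y)<\beta\le1.\label{eq:lower}
\end{align}
\end{lemma}

\begin{proof}
Let $N(n,k_n)y^{k_n}$ be a largest term of $W_n(y)$, so that it lies between $W_n(y)/(n+1)$ and $W_n(y)$. Pass to a subsequence along which $k_n/n$ tends to some $\alpha\in[0,1]$. By Lemma~\ref{lem:growth},
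\begin{equation}\label{eq:coef}
\frac1n\log N(n,k_n)\to\log\Lambda(y)-\alpha\log y .
\end{equation}
For every $z>0$, we also have $N(n,k_n)\le W_n(z)z^{-k_n}$, and hence
\[
\log\Lambda(y)-\alpha\log y\le\log\Lambda(z)-\alpha\log z .
\]
Thus the right-hand side is minimized at $z=y$. Its derivative vanishes there, which says that $\alpha=\delta(y)$. This proves \eqref{eq:min}.

If $\beta>\alpha$, then $k_n<\floor{\beta n}$ for all large $n$ in the subsequence. For these $n$, we have $N(n,k_n)\le T(n,\floor{\beta n})$, and so \eqref{eq:coef} gives \eqref{eq:lower}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:curve}]
For $0<z\le1$ and $0<\beta\le1$, comparing terms gives the Chernoff bound $T(n,\floor{\beta n})z^{\beta n}\le W_n(z)$. Hence
\begin{equation}\label{eq:upper}
\rateT(\beta)\le\log\Lambda(z)-\beta\log z .
\end{equation}
Next, taking $z=1$ in \eqref{eq:min} and using $\Lambda(y)\ge1$, we get $\delta(y)\log(1/y)\le\log\Lambda(1)$. So $\delta(y)\to0$ as $y\to0$. Therefore $\delta$ is continuous on $[0,1]$, where it takes every value in $[0,\delta_{\max}]$.

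We claim that $\rateT(\delta(y))=\tau(y)$ for all $y\in[0,1]$. Put $\beta=\delta(y)$.
\begin{itemize}
\item Suppose that $\beta>0$. By \eqref{eq:min}, $\tau(y)$ depends only on $\beta$, so we may take $y$ to be the least solution of $\delta(y)=\beta$. For $0<z<y$, we then have $\delta(z)<\beta$, and \eqref{eq:lower} and \eqref{eq:upper} give
\[
\tau(z)\le\rateT(\beta)\le\tau(y).
\]
Letting $z\to y$ proves the claim.
\item Suppose that $\beta=0$. Then $\tau(y)=\log\Lambda(0)$, by definition if $y=0$, and by \eqref{eq:min} and $\inf_{z>0}\Lambda(z)=\Lambda(0)$ if $y>0$. By \eqref{eq:ends}, this is $\rateT(0)$.
\end{itemize}
Thus the first set in \eqref{eq:curve} lies on the GV curve and contains all its points with $\beta\le\delta_{\max}$.

Finally, let $\delta_{\max}\le\beta\le1$. The claim and \eqref{eq:lower} at $y=1$, together with \eqref{eq:upper} at $z=1$, give $\rateT(\beta)=\log\Lambda(1)=2\capy(\cS)$. So $\rgv(\beta)=0$.
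\end{proof}

The proof needed neither the dual formula \cite[Eq.~(3)]{GK} nor the monotonicity in \cite[Lemma~5]{GK}. Both are useful in computations, and both now follow.

\begin{corollary}\label{cor:dual}
Under the assumptions of Theorem~\ref{thm:curve}, for $0\le\beta\le1$,
\begin{equation}\label{eq:dual}
\rateT(\beta)=\inf_{0<z\le1}\{\log\Lambda(z)-\beta\log z\}.
\end{equation}
The functions $\delta$ and $\rhogv$ are continuous on $[0,1]$. If $\capy(\cS)>0$, they are strictly increasing and strictly decreasing there, respectively.
\end{corollary}

\begin{proof}
For $\beta>0$, we found above a point $z\in(0,1]$ at which \eqref{eq:upper} is an equality. For $\beta=0$, both sides of \eqref{eq:dual} equal $\log\Lambda(0)$.

Continuity remains to be checked only for $\tau$ at zero. For $0<y\le1$ and $z>0$, we have $\log\Lambda(0)\le\tau(y)\le\log\Lambda(z)-\delta(y)\log z$. Let $y\to0$ and then $z\to0$.

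Adding the inequality $\tau(y)\le\log\Lambda(z)-\delta(y)\log z$ to the one with $y$ and $z$ exchanged gives $(\delta(y)-\delta(z))\log(y/z)\ge0$. So $\delta$ is nondecreasing. If it is constant on an interval, then by analyticity it is constant on $(0,\infty)$, with value $\delta(0)=0$. In that case $\Lambda$ is constant, and $\capy(\cS)=0$ by \eqref{eq:ends}. The assertion on $\rhogv$ follows from $\rhogv'(y)=\delta'(y)\log y$.
\end{proof}

\begin{remark}
The argument in \cite{GK} treats the objective in \eqref{eq:dual} as a convex function of $z$. This can fail: in Example~\ref{exa:full}, its second derivative at $z=1$ is negative when $\beta<1/4$. The objective is convex in $\log z$, by a theorem of Kingman \cite{Kingman}. This also follows from \eqref{eq:min}, which provides a supporting line at every point.
\end{remark}

\section{Longer Labels and Single-State Presentations}\label{sec:ss}

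Suppose now that the labels of the deterministic and primitive graph $\cG$ belong to $\Sigma^s$ for some $s\ge1$. We define $B(y)$ as before and let $n$ run over the multiples of $s$. A word of length $n$ labels a path of length $n/s$, so the proof of Lemma~\ref{lem:growth} gives $W_n(y)^{1/n}\to\Lambda(y)^{1/s}$. No later step refers to the graph. Hence Theorem~\ref{thm:curve} and Corollary~\ref{cor:dual} hold with $\Lambda^{1/s}$ in place of $\Lambda$, including in the definitions of $\delta$ and $\tau$. With one state, $B(y)$ has a single entry, and we obtain the following formulas.

\begin{corollary}
Let $\cG$ have one state and $E\ge1$ loops with distinct labels in $\Sigma^s$. Let $P(y)=\sum y^{d_H(\sigma,\sigma')}$, summed over all ordered pairs of labels. Then \eqref{eq:curve} holds with
\[
\delta(y)=\frac{yP'(y)}{sP(y)},\qquad
\rhogv(y)=\frac1s\log\frac{E^2}{P(y)}+\delta(y)\log y,\qquad
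\delta_{\max}=\frac{P'(1)}{sE^2},
\]
where $0\log0=0$.
\end{corollary}

This is the single-state formula of \cite[Section~V]{GK}, apart from a misprint there in the sign of the $\log y$ term.

\appendices

\section{Convergence of the Power Iteration for the First Derivative}\label{app:power}

To plot \eqref{eq:curve}, one must compute $\Lambda(y)$ and $\Lambda'(y)$, and Goyal and Kiah do so with their Power Iteration~I. Iterative methods for derivatives of eigenvalues go back at least to Rudisill and Chu \cite{RC} and Andrew \cite{Andrew}. The convergence proof in \cite[Appendix~A]{GK} expands all iterates in an eigenbasis. We observe instead that one auxiliary vector undergoes the ordinary power iteration, up to summable errors. Perturbed iterations of this kind are studied in general by Stewart \cite{Stewart}.

Let $A$ be a square matrix whose entries are differentiable functions of a parameter, and let $A'$ be its derivative. Both are evaluated at a fixed point. We write $\|\cdot\|$ for the Euclidean norm.

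\vspace{2mm}
\noindent{\bf Power Iteration I} (from \cite{GK}, with the vector $w_k$ given a name).

\noindent{\sc Input}: $A$, $A'$, a positive unit vector $q_0$, and any vector $r_0$.

\noindent For $k=0,1,2,\ldots$, set
\begin{align*}
\lambda_{k+1}&=\|Aq_k\|, & q_{k+1}&=Aq_k/\lambda_{k+1},\\
w_k&=A'q_k+(A-\lambda_{k+1}I)r_k, & \mu_{k+1}&=\|w_k\|,\\
r_{k+1}&=r_k+(w_k-\mu_{k+1}q_k)/\lambda_{k+1}.
\end{align*}

\begin{theorem}\label{thm:power}
Let $A$ be nonnegative and primitive, with dominant eigenvalue $\lambda$ and positive unit eigenvector $e$. Then $\lambda_k\to\lambda$, $q_k\to e$ and $w_k\to\lambda'e$. In particular, $\mu_k\to|\lambda'|$.
\end{theorem}

The theorem applies to $B(y)$ for every $y>0$, and there $\mu_k\to\Lambda'(y)$ because $\Lambda$ is nondecreasing.

The statement in \cite{GK} concerns irreducible diagonalizable matrices and has $\lambda'$ in place of $|\lambda'|$. We do not need diagonalizability, while our other two changes are necessary. First, for the irreducible matrix that exchanges two coordinates and for $q_0=(3/5,4/5)^{\top}$, the sequence $q_k$ oscillates. (The proof in \cite{GK} uses that $\lambda$ is strictly dominant, which amounts to primitivity.) Second, for $A=[2-z]$ at $z=1$, we have $\mu_k=1$ but $\lambda'=-1$.

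\begin{proof}
By the Perron-Frobenius theorem \cite[Chapter~8]{HJ}, there are a positive vector $u$ and a number $0<\theta<1$ with
\begin{equation}\label{eq:pf}
u^{\top}A=\lambda u^{\top},\qquad u^{\top}e=1,\qquad (A/\lambda)^k=eu^{\top}+O(\theta^k).
\end{equation}
Since $q_k=A^kq_0/\|A^kq_0\|$, we get $q_k=e+O(\theta^k)$ and $\lambda_k=\lambda+O(\theta^k)$. As $\lambda$ is simple, we may differentiate $Ae=\lambda e$, and multiplying by $u^{\top}$ gives $\lambda'=u^{\top}A'e$.

The update rules give
\[
(A-\lambda_{k+1}I)(r_{k+1}-r_k)=\frac{Aw_k}{\lambda_{k+1}}-w_k-\mu_{k+1}(q_{k+1}-q_k).
\]
Substituting this into the difference $w_{k+1}-w_k$, we obtain
\begin{equation}\label{eq:w}
w_{k+1}=\frac{Aw_k}{\lambda_{k+1}}+(A'-\mu_{k+1}I)(q_{k+1}-q_k)+(\lambda_{k+1}-\lambda_{k+2})r_{k+1}.
\end{equation}

Consider the norm $\|x\|_u=\sum_iu_i|x_i|$, which satisfies $\|Ax\|_u\le\lambda\|x\|_u$, and put $V_k=1+\max_{j\le k}\|w_j\|_u$. We have $\mu_{k+1}=O(V_k)$ and $r_{k+1}-r_k=O(V_k)$, so $r_{k+1}=O((k+1)V_k)$. Hence \eqref{eq:w} becomes
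\[
w_{k+1}=(A/\lambda)w_k+\eta_k,\qquad\|\eta_k\|_u\le C(k+1)\theta^kV_k,
\]
for a constant $C$. Thus $V_{k+1}\le(1+C(k+1)\theta^k)V_k$. Since $\sum_k(k+1)\theta^k$ converges, $V_k$ is bounded. Consequently $r_k=O(k)$ and $\sum_k\|\eta_k\|<\infty$.

By \eqref{eq:pf} and dominated convergence, the vector
\[
w_k=(A/\lambda)^kw_0+\sum_{j<k}(A/\lambda)^{k-1-j}\eta_j
\]
therefore tends to a multiple of $e$. This multiple is $\lambda'e$, because
\[
u^{\top}w_k=u^{\top}A'q_k+(\lambda-\lambda_{k+1})u^{\top}r_k\to u^{\top}A'e=\lambda'.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem{MRS} B.~H. Marcus, R.~M. Roth, and P.~H. Siegel, {\em An Introduction to Coding for Constrained Systems}, 5th ed., lecture notes, 2001.

\bibitem{KK} V.~D. Kolesnik and V.~Y. Krachkovsky, ``Generating functions and lower bounds on rates for limited error-correcting codes,'' {\em IEEE Trans. Inf. Theory}, vol.~37, 1991.

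\bibitem{GF} J.~Gu and T.~Fuja, ``A generalized Gilbert-Varshamov bound derived via analysis of a code-search algorithm,'' {\em IEEE Trans. Inf. Theory}, vol.~39, 1993.

\bibitem{MR} B.~H. Marcus and R.~M. Roth, ``Improved Gilbert-Varshamov bound for constrained systems,'' {\em IEEE Trans. Inf. Theory}, vol.~38, 1992.

\bibitem{GK} K.~Goyal and H.~M. Kiah, ``Evaluating the Gilbert-Varshamov bound for constrained systems,'' {\em Entropy}, vol.~26, no.~4, art.~346, 2024. Our numbering and comments refer to arXiv:2402.18869.

\bibitem{JH} J.~Justesen and T.~H{\o}holdt, ``Maxentropic Markov chains,'' {\em IEEE Trans. Inf. Theory}, vol.~30, 1984.

\bibitem{LMRS} A.~Lenz, S.~Melczer, C.~Rashtchian, and P.~H. Siegel, ``Multivariate analytic combinatorics for cost constrained channels,'' arXiv:2111.06105, 2021.

\bibitem{GDKK} K.~Goyal, D.~T. Dao, M.~Kova\v{c}evi\'c, and H.~M. Kiah, ``Gilbert-Varshamov bound for codes in $L_1$ metric using multivariate analytic combinatorics,'' arXiv:2402.14712, 2024.

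\bibitem{DZ} A.~Dembo and O.~Zeitouni, {\em Large Deviations Techniques and Applications}, 2nd ed. Springer, 1998.

\bibitem{Touchette} H.~Touchette, ``The large deviation approach to statistical mechanics,'' {\em Phys. Rep.}, vol.~478, 2009. arXiv:0804.0327.

\bibitem{CP} R.~Cerf and P.~Petit, ``A short proof of Cram\'er's theorem in $\mathbb{R}$,'' {\em Amer. Math. Monthly}, vol.~118, 2011. arXiv:1002.3496.

\bibitem{HJ} R.~A. Horn and C.~R. Johnson, {\em Matrix Analysis}, 2nd ed. Cambridge University Press, 2013.

\bibitem{Kingman} J.~F.~C. Kingman, ``A convexity property of positive matrices,'' {\em Quart. J. Math.}, vol.~12, 1961.

\bibitem{RC} C.~S. Rudisill and Y.-Y. Chu, ``Numerical methods for evaluating the derivatives of eigenvalues and eigenvectors,'' {\em AIAA J.}, vol.~13, 1975.

\bibitem{Andrew} A.~L. Andrew, ``Convergence of an iterative method for derivatives of eigensystems,'' {\em J. Comput. Phys.}, vol.~26, 1978.

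\bibitem{Stewart} G.~W. Stewart, ``On the powers of a matrix with perturbations,'' Tech. Rep. TR-4317, Department of Computer Science, University of Maryland, 2001.

\end{thebibliography}

\end{document}
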